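# Minimax Rates for the Target of the Penalized Score Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized score test of Voorman, Shojaie and Witten concerns a parameter that moves from the multiple regression coefficient to the simple regression coefficient as a penalty grows. We ask how accurately any method can estimate or test this parameter when the penalty is the lasso. With $n$ observations, $d$ features, a fixed penalty and a bounded signal, the minimax error is of order
$$\min\Big\{\sqrt{d/n},\ \big[\log(e+d/\sqrt n)/n\big]^{1/4},\ 1\Big\}.$$
This is also the rate for estimating the whole vector of fitted values. It holds even on designs where both classical coefficients are estimable at rate $n^{-1/2}$. The uncorrected score statistic attains it, so in the worst case no bias correction gains even a logarithmic factor. The lower bound encodes a recursive secret-sharing scheme in a lasso problem of linear size. We also treat vanishing penalties and equicorrelated features.

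***Keywords:*** lasso, minimax lower bound, non-smooth functional, penalized score test, separation rate

## 1 Introduction

Consider an outcome $\mathbf y\in\mathbb R^n$, a feature of interest $\mathbf x\in\mathbb R^n$ and other features $\mathbf Z\in\mathbb R^{n\times(d-1)}$, related by
$$\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon,\qquad \boldsymbol\mu=\alpha\mathbf x+\mathbf Z\boldsymbol\beta .$$
Voorman, Shojaie and Witten (2014) proposed to regress $\mathbf y$ on $\mathbf Z$ with the lasso and to correlate the residual with $\mathbf x$. They identified the hypothesis being tested as $H_{0,\lambda}:a_\lambda=0$, where
$$(a_\lambda,\mathbf b_\lambda)\in\operatorname*{arg\,min}_{a,\mathbf b}\Big\{\frac1{2n}\|\boldsymbol\mu-a\mathbf x-\mathbf Z\mathbf b\|_2^2+\lambda\|\mathbf b\|_1\Big\}.\tag{1}$$
At $\lambda=0$ this is the multiple regression coefficient $\alpha$. For large $\lambda$ it is the simple regression coefficient $\mathbf x^T\boldsymbol\mu/n$.

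Those authors obtained inference at rate $n^{-1/2}$ under conditions that make the support of $\mathbf b_\lambda$ recoverable. Zhao, Witten and Shojaie (2021) studied the noiseless lasso further under conditions of the same kind. However, such conditions involve the unknown $\boldsymbol\mu$, whereas (1) makes sense for every $\boldsymbol\mu$. When they fail, could a different procedure do as well, or is the hypothesis itself hard to test?

Minimax theory for a single regression coefficient (Cai and Guo, 2017; Xie and Huang, 2026; Lu, 2026) does not answer this question. It concerns linear functionals of the coefficients, and $a_\lambda$ is nonlinear. Non-differentiability rules out regular estimation (Hirano and Porter, 2012), but does not determine a rate.

The closest work concerns non-smooth functionals of a Gaussian mean. For the hardest Lipschitz functional in $d$ dimensions, the plug-in rate $\sqrt{d/n}$ is optimal (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). However, the hard functionals are built from exponentially many bumps, while (1) has only $d$ features to work with. For the $\ell_1$ norm, which resembles (1) with an orthogonal design, polynomial approximation beats the plug-in rule by a logarithmic factor (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Blanchard, Carpentier and Gutzeit (2018) obtain the rate $\sqrt{d/n}$ for testing an orthant, up to logarithmic factors.

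In this paper we determine the minimax rate for $a_\lambda$ up to constants when $\lambda$ is fixed, and over most of the range in which $\lambda$ varies with $n$. Section 2 states the problem, Section 3 gives the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 The testing problem

Let $\hat{\mathbf b}^0_\lambda$ and $\mathbf b^0_\lambda$ be lasso coefficients for the regressions of $\mathbf y$ and of $\boldsymbol\mu$ on $\mathbf Z$ alone. The penalized score statistic and the population score are
$$T_\lambda=\mathbf x^T(\mathbf y-\mathbf Z\hat{\mathbf b}^0_\lambda)/\sqrt n,\qquad t_\lambda=\mathbf x^T(\boldsymbol\mu-\mathbf Z\mathbf b^0_\lambda)/n .$$
Let $\hat a_\lambda$ solve (1) with $\mathbf y$ in place of $\boldsymbol\mu$, and let $\mathbf P$ be the projection onto the column space of $\mathbf Z$. We use three conditions.

- **(B1)** The features are fixed and centered, with squared norm $n$, and $\boldsymbol\epsilon\sim N_n(0,\sigma^2\mathbf I)$ with $\sigma$ known.
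- **(B2)** $\|\boldsymbol\mu\|_2^2/n\le R^2$, where $R\ge\max(\sigma,4\lambda)$.
- **(B3)** $\mathbf x^T\mathbf P\mathbf x/n\le1/2$.

Some restriction on $\lambda$ in (B2) is needed, since for $\lambda\ge R$ the parameter is just the simple regression coefficient. Condition (B3) bounds the variance inflation factor of $\mathbf x$ by 2. Under it, least squares estimates both classical coefficients without bias and with variance at most $2\sigma^2/n$, whatever the value of $d$. Moreover, by Lemma A.1, $a_\lambda$ is then unique and
$$|t_\lambda|\le|a_\lambda|\le2|t_\lambda| .\tag{2}$$

The rate is expressed through
$$m=\min\Big\{n,\frac{R^2\sqrt n}{\lambda\sigma}\Big\},\qquad H=\log\Big(e+\frac dm\Big),\qquad D=\min\{d,\,n,\,m\sqrt H\},\qquad \Delta=\sigma\sqrt{\frac Dn}.$$
We also need
$$\ell=\log\Big(e+\frac{\log n}{\log(e+d/n)}\Big).$$
This factor is $O(\log\log n)$, and it is bounded when $d\ge n^{1+\delta}$ for a fixed $\delta>0$. The letters $c$ and $C$ denote positive universal constants whose values may change.

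## 3 The minimax rate for the lasso-penalized parameter

The upper bound adapts the standard slow-rate analysis of the lasso (Greenshtein and Ritov, 2004; Rigollet and Tsybakov, 2011).

**Proposition 1.** *Under (B1) and (B2),*
$$\mathbb E\|\mathbf Z(\hat{\mathbf b}^0_\lambda-\mathbf b^0_\lambda)\|_2^2/n\le C\Delta^2,\qquad \mathbb E(T_\lambda/\sqrt n-t_\lambda)^2\le C\Delta^2 .$$
*If (B3) also holds, then $\mathbb E(\hat a_\lambda-a_\lambda)^2\le C\Delta^2$.*

Thus rejecting when $|T_\lambda|$ exceeds a suitable multiple of $\sigma\sqrt D$ gives a valid test, which detects $|a_\lambda|$ of order $\Delta$. The proof bounds the error in one direction by the error of the entire fit. Our main result shows that, in the worst case, this loses nothing.

**Proposition 2.** *Let $n,d\ge C$, $\lambda>0$ and $R\ge\max(\sigma,4\lambda)$. There are a design and two prior distributions $\Pi_0,\Pi_1$ on $\boldsymbol\mu$, satisfying (B1)–(B3), such that:*

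1. *under both priors, $\alpha=0$ and $\mathbf x^T\boldsymbol\mu=0$;*
2. *under $\Pi_0$, $a_{\lambda'}=0$ for every $\lambda'\in[\lambda/2,\lambda]$;*
3. *under $\Pi_1$, $|a_{\lambda'}|\ge c\min\{\Delta,R/\ell\}$ for every $\lambda'\in[\lambda/2,\lambda]$;*
4. *the two resulting distributions of $\mathbf y$ are within total variation distance $0.01$.*

It follows that every test of $H_{0,\lambda}$ has power at most its level plus $0.01$ at some alternative of this size. Likewise, every estimator has worst-case error at least of order $\min\{\Delta,R/\ell\}$. Knowing that both classical coefficients vanish does not help. Neither does a small perturbation of the penalty, since the same priors serve for an interval of values.

The two propositions match whenever $\Delta=O(R/\ell)$. This includes the following cases, in which $\sigma$ is fixed.

| Regime | Minimax error for $a_\lambda$ |
|---|---|
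| $\lambda,R$ fixed, $d\le\sqrt n$ | $\sqrt{d/n}$ |
| $\lambda,R$ fixed, $\sqrt n\le d\le e^n$ | $[\log(e+d/\sqrt n)/n]^{1/4}$ |
| $R$ fixed, $\lambda\asymp\sqrt{\log(d)/n}\to0$, $d\ge n^{1+\delta}$ | $1$ |
| any $\lambda>0$, no bound on $\boldsymbol\mu$ | $\sqrt{\min(d,n)/n}$ |

For the first two rows, note that $\Delta\ell\to0$ when $d\le n^2$, and that $\ell$ is bounded otherwise. These rows cover the fixed-$\lambda$ regime of Voorman et al. They give the square root of the optimal rate of convex aggregation (Tsybakov, 2003), which is a rate for estimating a whole regression function.

### 3.1 Why bias correction cannot help

The usual lower bounds draw coordinates independently from two priors with about $\log d$ matching moments, and this costs a logarithmic factor in separation. We use dependent coordinates instead.

A secret bit is placed at the root of a tree. Each node splits its secret among its children, so that any one share is uninformative while different secrets give almost entirely different shares. Only the leaves are observed, with noise. The information about the secret is roughly squared at each level, so almost none of it reaches the root.

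The noiseless lasso nevertheless recovers the secret, if it is given one feature for each possible state of each node. We let the alphabets grow toward the root, so that the losses in separation at successive levels are summable. The number of nodes falls much faster than the alphabets grow, so the number of features stays proportional to the number of leaves.

Polynomial secret sharing is due to Shamir (1979), and Mossel (2001) used it for broadcasting on trees. Janson and Mossel (2004) studied the effect of noise at the leaves. The local consistency equations follow linear programming decoding (Feldman, Wainwright and Karger, 2005). Our contribution is a version that has linear size, tolerates a constant relative error, and can be realized by a standardized lasso design.

Lemma A.4 with $Q=1$ also gives a result on testing convex hypotheses with no logarithmic loss. The columns with $u_j=0$ generate a cone with $O(k)$ generators in dimension $O(k)$. In unit Gaussian noise, membership of this cone cannot be distinguished from lying at distance $c\sqrt k$ from it.

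### 3.2 Equicorrelated features

The tree is needed only for the exact rate. The same power of $n$ appears when all pairs of columns of $\mathbf Z$ have correlation $1/2$, although the smallest eigenvalue of $\mathbf Z^T\mathbf Z/n$ is then $1/2$.

**Proposition 3.** *Let $C\le d\le n-2$, $\lambda\ge\sigma\sqrt{\log(n)/n}$ and $R\ge\max(\sigma,4\lambda)$. For this equicorrelated $\mathbf Z$, there are a feature $\mathbf x$ and two priors satisfying (B1)–(B3), whose distributions of $\mathbf y$ are within total variation distance $0.01$, such that $a_\lambda=0$ under the first and*
$$|a_\lambda|\ge c\,\sigma\min\{\sqrt{d/n},\,n^{-1/4}\}\,(\log n)^{-7/4}$$
*under the second.*

## 4 Discussion

The lasso-penalized parameter can be much harder to estimate than either of the coefficients it connects. Some condition beyond (B1)–(B3) is therefore necessary for inference at rate $n^{-1/2}$, whichever statistic is used. With a ridge penalty, by contrast, $a_\lambda$ is linear in $\boldsymbol\mu$, and the exact test of Voorman et al. applies for every design.

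Our bounds are worst-case statements, and the constant in Proposition 2 is very small. They also leave one gap. When $d\le n^{1+o(1)}$ and $\Delta$ is of larger order than $R/\ell$, the upper and lower bounds differ by a factor of at most order $\log\log n$. This does not occur for fixed $\lambda$, $\sigma$ and $R$.

## A Appendix: Technical Proofs

Throughout, we divide $\mathbf y$, $\boldsymbol\mu$, $\boldsymbol\epsilon$ and the features by $\sqrt n$. The features are then unit vectors, $\|\boldsymbol\mu\|_2\le R$, and each error has standard deviation $\sigma_n=\sigma/\sqrt n$. For a response $\boldsymbol\eta$, let $f(\boldsymbol\eta)=\mathbf Z\mathbf b$, where $\mathbf b$ minimizes $\frac12\|\boldsymbol\eta-\mathbf Z\mathbf b\|_2^2+\lambda\|\mathbf b\|_1$. Put $r(\boldsymbol\eta)=\boldsymbol\eta-f(\boldsymbol\eta)$, so that $t_\lambda=\mathbf x^Tr(\boldsymbol\mu)$.

We first prove a basic lemma and Proposition 1. Three further lemmas lead to Proposition 2.

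**Lemma A.1.** *We have $\|r(\boldsymbol\eta)\|_2\le\|\boldsymbol\eta\|_2$, $\ 2\lambda\|\mathbf b\|_1\le\|\boldsymbol\eta\|_2^2$, and*
$$\|f(\boldsymbol\eta)-f(\boldsymbol\eta')\|_2^2\le(\boldsymbol\eta-\boldsymbol\eta')^T\{f(\boldsymbol\eta)-f(\boldsymbol\eta')\}.\tag{3}$$
*Under (B3), the function $a\mapsto\mathbf x^Tr(\boldsymbol\eta-a\mathbf x)$ has difference quotients in $[-1,-1/2]$. Its zero is the unique coefficient of $\mathbf x$ in (1) with response $\boldsymbol\eta$.*

*Proof.* The first two bounds follow by comparison with $\mathbf b=0$. Inequality (3) follows from the Karush–Kuhn–Tucker (KKT) conditions and the monotonicity of the subdifferential.

For $a<a'$, put $\boldsymbol\delta=f(\boldsymbol\eta-a\mathbf x)-f(\boldsymbol\eta-a'\mathbf x)$. By (3), $\|\boldsymbol\delta\|_2^2\le(a'-a)(\mathbf P\mathbf x)^T\boldsymbol\delta$. Hence
$$0\le\mathbf x^T\boldsymbol\delta\le(a'-a)\|\mathbf P\mathbf x\|_2^2\le(a'-a)/2,$$
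which gives the difference quotients. The last claim restates the KKT conditions of (1). ∎

*Proof of Proposition 1.* Fix $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_2\le3R$ and put $\boldsymbol\delta=f(\boldsymbol\eta+\boldsymbol\epsilon)-f(\boldsymbol\eta)$. We claim that $\mathbb E\|\boldsymbol\delta\|_2^2\le C\Delta^2$. By (3), $\|\boldsymbol\delta\|_2\le\|\mathbf P\boldsymbol\epsilon\|_2$, which settles the case $D=\min(d,n)$.

Otherwise $m\sqrt H<\min(d,n)$, and so $m\sigma_n=R^2/\lambda$. Since $m^2\ge n$, we have $m>\sqrt H$. The integer $j=\lceil m/\sqrt H\rceil$ therefore satisfies $j\le\min(d,2m/\sqrt H)$ and $\log(ed/j)\le3H$.

By Lemma A.1, $\boldsymbol\delta$ is a combination of columns of $\mathbf Z$ with coefficients of $\ell_1$ norm at most
$$B=(\|\boldsymbol\eta+\boldsymbol\epsilon\|_2^2+\|\boldsymbol\eta\|_2^2)/(2\lambda),\qquad \mathbb EB^2\le Cm^2\sigma_n^2 .$$
We use Maurey's sampling argument. Given $\boldsymbol\epsilon$, draw $j$ signed columns independently, with probabilities proportional to the absolute coefficients. Their rescaled average has mean $\boldsymbol\delta$ and mean squared norm at most $\|\boldsymbol\delta\|_2^2+B^2/j$. Let $X$ be the largest norm of the projection of $\boldsymbol\epsilon$ onto the span of at most $j$ columns. Then
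$$\|\boldsymbol\delta\|_2^2\le\boldsymbol\epsilon^T\boldsymbol\delta\le X(\|\boldsymbol\delta\|_2^2+B^2/j)^{1/2},$$
so $\|\boldsymbol\delta\|_2^2\le X^2+B^2/j$. There are at most $(ed/j)^j$ such spans, and $\mathbb E\exp(\chi_j^2/4)=2^{j/2}$. Hence $\mathbb EX^2\le C\sigma_n^2j\log(ed/j)$, and the claim follows.

Because $r(\boldsymbol\eta+\boldsymbol\epsilon)-r(\boldsymbol\eta)=\boldsymbol\epsilon-\boldsymbol\delta$, we also have
$$\mathbb E[\mathbf x^T\{r(\boldsymbol\eta+\boldsymbol\epsilon)-r(\boldsymbol\eta)\}]^2\le C\Delta^2 .$$
Taking $\boldsymbol\eta=\boldsymbol\mu$ gives the first two assertions. For the third, take $\boldsymbol\eta=\boldsymbol\mu-a_\lambda\mathbf x$, whose norm is at most $3R$ by (2). Then $\mathbf x^Tr(\boldsymbol\eta)=0$, and Lemma A.1 gives $|\hat a_\lambda-a_\lambda|\le2|\mathbf x^Tr(\boldsymbol\eta+\boldsymbol\epsilon)|$. ∎

The next lemma supplies the leaves of the tree, by a soft-covering argument in the manner of Wyner (1975). For measures, $\|\cdot\|_1$ denotes the $L^1$ norm of the density.

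**Lemma A.2.** *There is a constant $c_0>0$ with the following property. For every integer $Q\ge1$, there are unit vectors $\boldsymbol\phi_{s,j}$, for $s\in\mathbb F_8$ and $j\le Q$, in dimension $K\le C\log(2Q)$, whose pairwise inner products are at most $1/2$. With $\gamma^2=c_0\log(2Q)$, the mixtures $P_s=Q^{-1}\sum_jN(\gamma\boldsymbol\phi_{s,j},\mathbf I)$ and their average $\bar P$ satisfy*
$$\max_s\|P_s-\bar P\|_1\le2^{-10}(2Q)^{-1/4}.$$

*Proof.* Draw the vectors independently and uniformly from $\{\pm K^{-1/2}\}^K$, where $K=\lceil8\log(128Q^2)\rceil$. By Hoeffding's inequality, some inner product exceeds $1/2$ with probability at most $32Q^2e^{-K/8}\le1/4$.

Let $P_*=\mathbb EP_s$. Convexity of $\chi^2$ in its second argument gives $\chi^2(N(\gamma\boldsymbol\phi,\mathbf I)\,\|\,P_*)\le e^{4\gamma^2}-1$ for every unit vector $\boldsymbol\phi$. By independence, for $c_0\le1/8$,
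$$\mathbb E\chi^2(P_s\|P_*)\le(e^{4\gamma^2}-1)/Q\le16c_0(2Q)^{-1/2}.$$
So, with probability at least $1/2$, $\sum_s\|P_s-P_*\|_1\le64\sqrt{c_0}\,(2Q)^{-1/4}$. Take $c_0=2^{-34}$ and apply the triangle inequality. ∎

We now define the tree. Its levels are $0,\dots,L$, with the leaves at level 0. Put $q_i=2^{i+3}$. Each node has a *state*, and at level $i$ the state determines a *symbol* in the field $\mathbb F_{q_i}$.

- A state of a leaf is a pair $\omega=(s,j)\in\mathbb F_8\times\{1,\dots,Q\}$. Its symbol is $s$.
- A node at level $i+1$ has $q_i$ children, indexed by $\theta\in\mathbb F_{q_i}$. Its states are the polynomials $\omega(\theta)=\omega_0+\omega_1\theta+\omega_2\theta^2$ with $\omega_0,\omega_1\in\mathbb F_{q_i}$ and $\omega_2\in\{0,1\}$. The symbol is $(\omega_1,\omega_2)$, identified with an element of $\mathbb F_{q_{i+1}}$ by a fixed bijection. The state *sends* the symbol $\omega(\theta)$ to child $\theta$.

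Given the symbol of the root, generate the states downward. Each node independently chooses a uniform state among those with the symbol it received. A leaf in state $\omega$ emits an independent $N(\gamma\boldsymbol\phi_\omega,\mathbf I)$ vector.

Let $P^i_s$ be the law of the emissions below a level-$i$ node with symbol $s$. Let $\bar P^i$ be its average over $s$, and put $\delta_i=\max_s\|P^i_s-\bar P^i\|_1$.

**Lemma A.3.** *For every $i$, $\ 8q_i^2\delta_i\le\{\tfrac12(2Q)^{-1/4}\}^{2^i}$.*

*Proof.* The case $i=0$ is Lemma A.2. The law $P_s^{i+1}$ is the average over $\omega_0$ of
$$\bigotimes_\theta\big\{\bar P^i+(P^i_{\omega(\theta)}-\bar P^i)\big\}.$$
Expand the product. Terms with exactly one difference vanish on averaging, because each $\omega(\theta)$ is uniform. By induction $q_i\delta_i\le1$, and so
$$\|P^{i+1}_s-(\bar P^i)^{\otimes q_i}\|_1\le(1+\delta_i)^{q_i}-1-q_i\delta_i\le(q_i\delta_i)^2 .$$
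Thus $\delta_{i+1}\le2(q_i\delta_i)^2$, that is, $8q_{i+1}^2\delta_{i+1}\le(8q_i^2\delta_i)^2$. ∎

Write $\mathbf b_-$ for the negative part of a vector $\mathbf b$.

**Lemma A.4.** *For integers $k,Q\ge1$, there are a matrix $\mathbf A$, a vector $\mathbf u$ and random nonnegative vectors $\mathbf b^{(0)},\mathbf b^{(1)}$ with the following properties.*

*(a) $\mathbf A$ has at most $Ck\log(2Q)$ rows and at most $CQk$ columns, each of norm at most $\sqrt3$. Also $0\le u_j\le2\sqrt k$.*

*(b) $\|\mathbf b^{(0)}\|_1=\|\mathbf b^{(1)}\|_1$ is a constant at most 2, $\ \|\mathbf A\mathbf b^{(s)}\|_2\le2/\sqrt k$, and $\mathbf u^T\mathbf b^{(s)}=s$.*

*(c) For $0\le\tau\le\gamma k/2$, the laws of $\tau\mathbf A\mathbf b^{(s)}+N(0,\mathbf I)$ for $s=0,1$ are within total variation distance $1/128$.*

*(d) For every realization of $\mathbf b^{(1)}$ and every real vector $\mathbf b$,*
$$\mathbf u^T\mathbf b\ge1-C\sqrt k\,\|\mathbf A(\mathbf b-\mathbf b^{(1)})\|_2-C\log^2\Big(e+\frac{\log k}{\log(2Q)}\Big)\|\mathbf b_-\|_1 .$$

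*Proof.* A level-$i$ node has $k_i=q_0\cdots q_{i-1}=2^{i(i+5)/2}$ leaves below it. Let $L$ be the least integer $L\ge0$ such that $k_{L+1}>k$ or $(2Q)^{2^L/4}\ge k$. Then
$$8^L\le k_L\le k,\qquad L+1\le C\log\Big(e+\frac{\log k}{\log(2Q)}\Big).$$
Take $N_L=\lfloor k/k_L\rfloor$ trees. Let $N_i$ be the total number of nodes at level $i$, so that $k/2\le N_0\le k$ and $N_i=N_0/k_i$.

There is one column for each node $v$ and each of its states $\omega$. At level $i$, write the corresponding coordinate of $\mathbf b$ as $w_ip_v(\omega)$, where $w_i=1/\{(i+1)^2N_i\}$. The vector $\mathbf A\mathbf b$ has two kinds of entries. Each leaf $v$ contributes the block
$$w_0\sum_\omega p_v(\omega)\,(1,\boldsymbol\phi_\omega)\in\mathbb R^{1+K}.\tag{4}$$
Each node $v$ at level $i<L$, with parent $v'$, contributes for every $s\in\mathbb F_{q_i}$ the entry
$$w_i\Big\{\sum_{\omega\text{ has symbol }s}p_v(\omega)-\sum_{\omega\text{ sends }s\text{ to }v}p_{v'}(\omega)\Big\}.\tag{5}$$
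Let $\mathbf u^T\mathbf b$ be the average, over the roots $v$, of the total weight that $p_v$ gives to states with symbol 1. To define $\mathbf b^{(s)}$, give every root the symbol $s$, generate states $\omega_v$ independently across trees, and let $p_v$ be the indicator of $\omega_v$.

*Parts (a) and (b).* The row and column counts follow from $\sum_iq_i^2/k_i<\infty$. A leaf column has squared norm at most 3. A column at level $i+1$ has squared norm at most $1+q_i(w_i/w_{i+1})^2\le1+16/q_i\le3$. The nonzero entries of $\mathbf u$ equal $(L+1)^2\le2\sqrt k$.

We have $\|\mathbf b^{(s)}\|_1=\sum_{i\le L}(i+1)^{-2}$ and $\mathbf u^T\mathbf b^{(s)}=s$. At $\mathbf b^{(s)}$ the entries (5) vanish and the blocks (4) equal $(1,\boldsymbol\phi_{\omega_v})/N_0$, so $\|\mathbf A\mathbf b^{(s)}\|_2^2=2/N_0$.

*Part (c).* For $\tau=\gamma N_0$, the informative coordinates are exactly the emissions, so the total variation distance is at most $N_L\delta_L$. If $k_{L+1}>k$, then $N_L<q_L$. Otherwise $N_L\le k\le(2Q)^{2^L/4}$. In either case Lemma A.3 gives $N_L\delta_L\le1/128$. Smaller values of $\tau$ are obtained by rescaling and adding independent noise.

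*Part (d).* Fix the states $\omega_v$ defining $\mathbf b^{(1)}$, and put $E=\|\mathbf A(\mathbf b-\mathbf b^{(1)})\|_2$. Let $S_i$, $W_i$ and $V_i$ be the averages over level-$i$ nodes of, respectively,
$$\sum_\omega p_v(\omega),\qquad\sum_{\omega\ne\omega_v}p_v(\omega),\qquad\sum_\omega p_v(\omega)_- .$$
These are the total, the misplaced and the negative weight.

Summing the first coordinates of (4) gives $|S_0-1|\le\sqrt{N_0}\,E$. Next, take the inner product of (4) with $(1,-\boldsymbol\phi_{\omega_v})$ and sum over the leaves. The result vanishes at $\mathbf b^{(1)}$, so it is at most $\sqrt{2N_0}\,E$. Since $1-\boldsymbol\phi_\omega^T\boldsymbol\phi_{\omega_v}-\frac12 1\{\omega\ne\omega_v\}$ lies in $[0,2]$, we get
$$W_0\le2\sqrt{2N_0}\,E+4V_0 .$$

Any sum of distinct level-$i$ entries (5), divided by $w_iN_i$, is at most $\xi_i=(i+1)^2\sqrt{q_iN_i}\,E$ in absolute value. The growth of $k_i$ gives $\sum_i\xi_i\le C\sqrt k\,E$. Summing all these entries gives $|S_{i+1}-S_i|\le\xi_i$.

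Now sum only the entries in which $s$ differs from the symbol of $\omega_v$. After division by $w_iN_i$, the first sums in (5) contribute at most $W_i+V_i$. Two distinct polynomials of degree at most 2 agree at no more than two points. So a wrong state of a parent sends a wrong symbol to a fraction at least $1-2/q_i$ of its children, and the second sums contribute at least $(1-2/q_i)W_{i+1}-V_{i+1}$. Therefore
$$(1-2/q_i)W_{i+1}\le W_i+\xi_i+V_i+V_{i+1}.$$

Since $\prod_i(1-2/q_i)\ge1/2$, iteration gives $W_L\le C\sqrt k\,E+C\sum_iV_i$. Also $S_L\ge1-C\sqrt k\,E$. Part (d) now follows from
$$\mathbf u^T\mathbf b\ge S_L-W_L-V_L,\qquad\sum_iV_i\le(L+1)^2\|\mathbf b_-\|_1 .\qquad∎$$

*Proof of Proposition 2.* We choose small universal constants $c_1,c_2,c_3$, in that order.

*The size of the forest.* Put $H'=\min(H,D)$, $k=\lceil c_1D/H'\rceil$ and $Q=\lfloor e^{c_1H'}\rfloor$. Then $c_1H'\le\log(2Q)\le c_1H'+1$, and $k=1$ if $H>D$. Using $1\le H'\le D\le m\sqrt H$ and $D\le n\le m^2$, we obtain
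$$c_1^2D\le k\log(2Q)\le3c_1D+1,\qquad Qk\le4c_1d+\sqrt{e+d},\qquad kD\le2m^2 .\tag{6}$$

Apply Lemma A.4, and append a zero column to $\mathbf A$, with zero entries in $\mathbf u$ and $\mathbf b^{(s)}$. By (6), for small $c_1$ and large $n$ and $d$, the matrix has at most $n-5$ rows and at most $(d-2)/2$ columns. Either $k=1$, or $k\le n$ and $\log(2Q)\ge c_1\log(e+d/n)$. Hence the coefficient of $\|\mathbf b_-\|_1$ in Lemma A.4(d) is at most $C\ell^2$.

*The design.* In the space of centered vectors, choose orthonormal $\mathbf e_0,\dots,\mathbf e_3$, and place the columns $\mathbf A_j$ in their orthogonal complement. Set
$$\rho=\frac{2\lambda}R,\qquad M=\frac{R^2}{16\lambda},\qquad g=c_2\min\{\Delta,R/\ell\},\qquad h=c_3g .$$
By (6) and $m\sigma_n\le16M$, a small $c_2$ ensures that
$$g\le R/8,\qquad g\sqrt k\le M/8,\qquad g\sqrt k/\sigma_n\le\gamma k/2 .\tag{7}$$
For each column of $\mathbf A$, include in $\mathbf Z$ the two features
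$$\mathbf z_j^\pm=\rho\,\mathbf e_0+\frac{g\sqrt k}M\mathbf A_j+\frac hMu_j\,\mathbf e_1\pm\zeta_j\mathbf e_2 .$$
The first three terms have total squared norm below 1, so $\zeta_j>0$ can be chosen to give unit norm. Fill the remaining columns, of which there is at least one, with copies of the unit vector $\mathbf z_*=\frac\lambda{2R}\mathbf e_1+\zeta_*\mathbf e_2$.

Take $\mathbf x=(\mathbf e_1+\mathbf e_3)/\sqrt2$. The column space of $\mathbf Z$ contains $\mathbf e_0,\mathbf e_1,\mathbf e_2$ and every $\mathbf A_j$, and it is orthogonal to $\mathbf e_3$. Thus (B3) holds.

*The priors.* Let $\Pi_s$ be the law of
$$\boldsymbol\mu=\mu_0\mathbf e_0+g\sqrt k\,\mathbf A\mathbf b^{(s)},\qquad\mu_0=R/2+\rho M\|\mathbf b^{(s)}\|_1 .$$
The number $\mu_0$ is a constant, common to both priors, and $\|\boldsymbol\mu\|_2\le3R/4+2g\le R$. The mean lies in the column space of $\mathbf Z$ and is orthogonal to $\mathbf x$, which proves assertion 1. Assertion 4 follows from (7) and Lemma A.4(c).

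*The population score.* Fix $\lambda'\in[\lambda/2,\lambda]$ and first omit the copies of $\mathbf z_*$. By symmetry and convexity, some solution of the noiseless lasso gives the same coefficient $Mb_j/2$ to $\mathbf z_j^+$ and $\mathbf z_j^-$. In terms of $\mathbf b$, the objective is
$$\Big[\tfrac12\big(\mu_0-\rho M\textstyle\sum_jb_j\big)^2+\lambda'M\sum_jb_j\Big]+\tfrac12g^2k\|\mathbf A(\mathbf b-\mathbf b^{(s)})\|_2^2+\tfrac12h^2(\mathbf u^T\mathbf b)^2+2\lambda'M\|\mathbf b_-\|_1 .$$
The bracket is minimized when $\mu_0-\rho M\sum_jb_j=\lambda'/\rho$. Since $\lambda'/\rho\le R/2$, this can be achieved by adding a nonnegative weight on the zero column to $\mathbf b^{(s)}$. Comparison with that vector shows that a minimizer satisfies
$$g^2k\|\mathbf A(\mathbf b-\mathbf b^{(s)})\|_2^2+h^2(\mathbf u^T\mathbf b)^2+4\lambda'M\|\mathbf b_-\|_1\le h^2s .\tag{8}$$

Its residual $\mathbf r$ is orthogonal to $\mathbf e_2$ and has norm at most $R$, so $|\mathbf z_*^T\mathbf r|\le\lambda/2\le\lambda'$. By the KKT conditions, it remains a solution when the copies of $\mathbf z_*$ are restored. Hence $t_{\lambda'}=-h\,\mathbf u^T\mathbf b/\sqrt2$.

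If $s=0$, then (8) gives $t_{\lambda'}=0$. If $s=1$, it gives
$$\sqrt k\,\|\mathbf A(\mathbf b-\mathbf b^{(1)})\|_2\le c_3,\qquad\|\mathbf b_-\|_1\le8h^2/R^2\le8c_3^2/\ell^2 .$$
For small $c_3$, Lemma A.4(d) yields $\mathbf u^T\mathbf b\ge1/2$, so $|t_{\lambda'}|\ge h/\sqrt8$. Assertions 2 and 3 follow from (2). ∎

*Proof of Proposition 3.* We use one-sided moment matching, as in Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Put
$$K=\lceil\log_2(200n)\rceil,\qquad M=\sigma_n\sqrt{K/(4e)},\qquad k=\lfloor\min\{(d-1)/2,\ \sigma/(8M)\}\rfloor .$$
For large $n$, $M\le2\lambda$.

*The priors.* By the extremal property of Chebyshev polynomials, a polynomial of degree at most $K$ that is bounded by 1 on $[0,M]$ is at most $\cosh2<4$ in absolute value at $-M/K^2$. By the Hahn–Banach theorem, evaluation at $-M/K^2$ is represented on such polynomials by a signed measure $w$ on $[0,M]$ with $|w|([0,M])\le4$.

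Normalize $w_+$ and $w_-+\delta_{-M/K^2}$ to probability measures $\nu_0$ and $\nu_1$. Their first $K$ moments agree, and $\nu_1$ has mass at least $1/4$ at $-M/K^2$. Expansion in Hermite polynomials gives
$$\|(\nu_0-\nu_1)*N(0,\sigma_n^2)\|_1^2\le\sum_{i>K}\frac{4(M/\sigma_n)^{2i}}{i!}\le4\cdot4^{-K}.$$

With orthonormal centered vectors $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_{d-1}$, write $\mathbf z_j=(\mathbf e_0+\mathbf e_j)/\sqrt2$ and take
$$\mathbf x=\frac{\mathbf e_*}{\sqrt2}+\frac1{2\sqrt k}\sum_{j\le k}(\mathbf e_{k+j}-\mathbf e_j),\qquad\boldsymbol\mu=\sum_j\Big(\frac{2\lambda}d+\theta_j\Big)\mathbf z_j .$$
Here $\theta_1,\dots,\theta_k$ are independent draws from $\nu_s$, $\ \theta_{k+j}=2M-\theta_j$ for $j\le k$, and the remaining $\theta_j$ vanish. Condition (B3) holds, and $\|\boldsymbol\mu\|_2\le\sqrt2\lambda+4kM\le R$.

The data depend on the draws only through the independent observations $\theta_j+N(0,\sigma_n^2)$, $j\le k$. The total variation distance is therefore at most $k2^{-K}\le0.005$.

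*The population score.* Let $\xi$ solve $\xi+\sum_j\min(\theta_j,\xi)=0$. The left side is increasing, nonpositive at 0 and positive at $M$, so $0\le\xi\le M$. The coefficients $b_j=(\theta_j-\xi)_+$ leave a residual $\mathbf r$ with
$$\mathbf z_j^T\mathbf r=\lambda-\tfrac12(\xi-\theta_j)_+\in[\lambda-M,\lambda],$$
so they satisfy the KKT conditions. Consequently
$$t_\lambda=(8k)^{-1/2}\sum_{j\le k}(\xi-\theta_j)_+ .$$

Under $\nu_0$ we have $\xi=0$ and $t_\lambda=0$. Under $\nu_1$, for large $k$, at least $k/8$ of the draws equal $-M/K^2$ with probability at least $0.995$. Condition the second prior on this event, which adds at most $0.005$ to the total variation distance. Then $t_\lambda\ge c\sqrt k\,M/K^2$, and the result follows from (2). ∎

## References

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.

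Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Feldman, J., Wainwright, M. J. and Karger, D. R. (2005). Using linear programming to decode binary linear codes. *IEEE Trans. Inform. Theory* 51.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

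Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.

Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.

Shamir, A. (1979). How to share a secret. *Comm. ACM* 22.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Proc. COLT*.

Voorman, A., Shojaie, A. and Witten, D. (2014). Inference in high dimensions with the penalized score test. arXiv:1401.2678.

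Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* 36.
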